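# A Signal-to-Noise Threshold for One-Round Distributed Estimation in Sparse Tobit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariance of the covariates is known, sparse linear regression in dimension $d$ can be fitted at the centralized rate from one message of $O(d)$ bits per machine. We ask whether this remains true when the response is censored at a detection limit. For the Tobit model it does if the signal-to-noise ratio $\tau^2$ is below one, and it fails if $\tau^2$ is above one. In the latter case, with sparsity $s$, total sample size $N$ and $B$ bits per machine, the one-round minimax squared error is
$$\frac{s\log d}{N}\,\Lambda^{(\tau^2-1)/(\tau^2+1)},\qquad \Lambda=\frac{sd\log d}{B},$$
up to powers of $\log\Lambda$, provided the dimension and the number of machines are large. The message length needed for the centralized rate therefore jumps from $O(d)$ to order $sd\log d$ at $\tau=1$. A second round brings it back to $O(d)$. The upper bounds are attained by iterative hard thresholding (IHT), and the lower bound holds for every one-round protocol.

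## 1 Introduction

The Tobit model (Tobin, 1958) is the standard description of a response that cannot be measured below a detection limit. Jacobson and Zou (2024) developed its penalized likelihood theory in high dimensions. Yang, Zhu and Lian (2024) considered data spread over $M$ machines with $n$ observations each. They combined IHT (Blumensath and Davies, 2009) with the surrogate likelihood of Wang et al. (2017) and Jordan, Lee and Yang (2019). Their guarantee is the centralized squared error $s\log d/N$, where $N=nM$, after about $\log N/\log n$ rounds of communication.

That work does not say whether censoring itself creates any need for interaction. To isolate its effect, suppose that the covariance of the covariates is known, for example from a reference panel, while their law is otherwise unknown. Without censoring, interaction is then unnecessary. With identity covariance, each machine sends its average of $x_iy_i$, and the center averages these vectors and thresholds. Is there an equally short summary of censored data?

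The answer depends on the signal-to-noise ratio $\tau^2$. If $\tau<1$, one message of $O(d)$ bits gives the centralized rate, for any number of machines polynomial in $n$. If $\tau>1$ and there are many machines, every one-round protocol with $O(d)$ bits loses a factor of about $(s\log d)^{\alpha}$, where
$$\alpha=\frac{\tau^2-1}{\tau^2+1},$$
and this exponent is attained. Neither pooled Tobit regression nor one-round linear regression has such a threshold.

The closest one-round methods average debiased lasso estimators (Lee et al., 2017; Battey et al., 2018). They do not use a known covariance, and their guarantees require $M$ to be of smaller order than $n$. The communication lower bounds of Braverman et al. (2016) for sparse regression apply to interactive protocols too, so they do not separate one round from two. Separations are known for distributed optimization (Arjevani and Shamir, 2015), for learning from few bits per observation (Dagan and Feldman, 2020), and for sparse means with messages shorter than $d$ bits (Acharya et al., 2022). We know of no earlier separation caused by censoring, and the threshold and its exponent appear to be new.

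Several ingredients are borrowed. Our pseudo-responses use higher-order local unbiasedness, as in Bhattacharyya (1946) and Mackey, Syrgkanis and Zadik (2018). Rates determined by two competing tails also arise in inverse weighting (Khan and Tamer, 2010). Random rounding with variable-length coding follows Suresh et al. (2017). The lower bound masks coefficients by correlations in the design, as Cai and Guo (2017) did for confidence intervals. Here the covariance is fixed, so the masking must be undone in the region that censoring hides. We also use a score bound in the style of Barnes, Han and Özgür (2020) and a second moment calculation in the style of Ingster, Tsybakov and Verzelen (2010).

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 The Tobit model and one-round IHT

### 2.1 Model and protocols

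Each of the machines $\mathcal M_1,\dots,\mathcal M_M$ holds $n$ independent copies of $(x,y)$, where
$$y=\max\{y^*,0\},\qquad y^*=x^\top\beta^*+\epsilon ,$$
and $\epsilon\sim N(0,\sigma^2)$ is independent of $x\in\mathbb R^d$. The vector $\beta^*$, the scale $\sigma$ and the law of $x$ are unknown, but $Exx^\top=I$. One coordinate of $x$ may be an intercept.

In one *round*, the center $\mathcal M_1$ broadcasts any function of what it knows, including its own data. Every other machine then replies with a word from a prefix-free code. Public and private randomness are allowed. A protocol has *budget* $B$ if, under every law in the class considered, each machine's replies have expected total length at most $B$ bits.

### 2.2 One-round IHT for the Tobit model

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Let $P_s$ keep the $s$ entries of a vector that are largest in absolute value. The constants $A,\tau,\kappa$ below are those of Section 3. Each machine splits its data into three blocks of size $n_1=\lfloor n/3\rfloor$. The third block is used only in Theorem 3.

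**Pilot.** In the parameters $\theta=(\delta,\gamma)=(\beta/\sigma,1/\sigma)$ of Olsen (1978), the negative log-likelihood of the first block is the convex function
$$\widehat{\mathcal L}(\theta)=\frac1{n_1}\sum_i\Big[1_{y_i>0}\Big\{\tfrac12(\gamma y_i-x_i^\top\delta)^2-\log\gamma\Big\}-1_{y_i=0}\log\Phi(-x_i^\top\delta)\Big].$$
Let $\hat\theta$ minimize $\widehat{\mathcal L}(\theta)+\lambda\|\theta\|_1$ over $\gamma\ge1/A$, where $\lambda$ is a large constant times $\sqrt{\log d/n}$. The pilot $\bar\beta$ is $P_s(\hat\delta/\hat\gamma)$ with each entry moved to the nearest point of $n^{-1}\mathbb Z\cap[-A,A]$. The pilot $\bar\sigma$ is $1/\hat\gamma$ clipped to $[1/A,A]$.

**Pseudo-responses.** Put $k=\lceil2/\kappa^2\rceil$. For $t\ge0$ let $J_t=(t,t+\frac1{1+t})$. Let $Q_t$ be the unique polynomial of degree at most $2k$ such that
$$\int_{J_t}Q_t(z)P(z)\,dz=\int_{\mathbb R}zP(z)\phi(z)\,dz\quad\text{for all polynomials $P$ of degree at most }2k. \tag{1}$$
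Set $f_t=1_{J_t}Q_t/\phi$. The estimated *depth* of an observation below the detection limit is $t(x)=\max\{-x^\top\bar\beta/\bar\sigma,0\}$. For a trimming level $a$, define
$$\psi(x,y)=\bar\sigma\, f_{t(x)}\Big(\frac{y-x^\top\bar\beta}{\bar\sigma}\Big)\,1\{y>0,\ t(x)\le a\}.$$
When $t(x)\le a$, this is an almost unbiased estimate of $x^\top(\beta^*-\bar\beta)$. Hence
$$E[x\psi]\approx(I-H)(\beta^*-\bar\beta),\qquad H=E[xx^\top1_{t(x)>a}].$$
The matrix $H$ is unknown, so each machine also forwards a few covariate vectors of depth greater than $a$.

The threshold can be seen here. An observation at depth $t$ contributes variance of about $e^{t^2/2}$, and that depth has probability of about $e^{-t^2/(2\tau^2)}$. The product is integrable exactly when $\tau<1$. Accordingly, put
$$p=e^{-a^2/(2\tau^2)},\qquad V_a=1+\int_0^a(1+r)^{8k+7}e^{(1-\tau^{-2})r^2/2}\,dr .$$
Let $\mathrm{rd}(z)$ round each coordinate of $z$ to a neighboring integer, independently and without bias.

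**Algorithm 1 (One-round IHT for Tobit regression).** The inputs are $s$, a communication level $K\ge1$ and the trimming level $a$.

1. Machine $m$ computes $(\bar\beta_m,\bar\sigma_m)$ from its first block. These define $t_m$, $\psi_m$ and $H_m$.
2. On its second block it computes $U_m=n_1^{-1}\sum_ix_i\psi_m(x_i,y_i)$ and $\tilde U_m=\sqrt{V_a/n}\;\mathrm{rd}\big(\sqrt{n/V_a}\,U_m\big)$.
3. If $MK\ge s\log d$, it scans the first $n_2=\lceil K/p\rceil$ observations of that block. For each one with $t_m(x_i)>a$, it draws two independent roundings $\tilde x_i,\check x_i$ of $x_i$.
4. It sends $\bar\beta_m$, $\tilde U_m$ and these pairs.
5. The center forms $\hat H_m=n_2^{-1}\sum\tilde x_i\check x_i^\top$, where an empty sum is zero, and
$$\hat H=\frac1M\sum_m\hat H_m,\qquad \hat b=\frac1M\sum_m\big(\bar\beta_m+\tilde U_m-\hat H_m\bar\beta_m\big).$$
6. Starting from $\beta^0=0$, it iterates $\beta^{l+1}=P_s(\hat b+\hat H\beta^l)$. It returns $\hat\beta=\beta^T$, where $T=\lceil\log_2N\rceil$.

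The algorithm uses no broadcast.

## 3 Statistical rates and communication cost

Fix $\tau>0$, $A\ge\max\{2,\tau\}$ and $0<\kappa\le1/3$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on these three numbers. Throughout, $n$ is larger than such a constant.

- **Assumption 1 (Parameters).** $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le A$ and $1/A\le\sigma\le A$.
- **Assumption 2 (Design).** $Exx^\top=I$, and $E\exp\{(u^\top x)^2/A^2\}\le2$ for all unit vectors $u$.
- **Assumption 3 (Signal-to-noise ratio).** $P(x^\top\beta^*\le-r\sigma)\le Ae^{-r^2/(2\tau^2)}$ for all $r\ge0$.
- **Assumption 4 (Sizes).** $s\log d\le n^{1-\kappa}$, $n\le d$ and $M\le n^{1/\kappa}$.

Let $\mathcal P(\tau)$ be the class of laws satisfying Assumptions 1–3.

**Remark 1.** If $Ee^{u^\top x}\le e^{L^2\|u\|_2^2/2}$ for all $u$, which is the design condition of Yang et al. (2024), then Assumption 3 holds with $\tau=L\|\beta^*\|_2/\sigma$. For a standard Gaussian design, $\tau^2$ is the usual signal-to-noise ratio, and $\alpha=2R^2-1$ with $R^2$ the coefficient of determination of the latent regression. The first inequality in Assumption 4 follows from their condition $s^2\log d=o(n)$ whenever $\log d\le n^{1-2\kappa}$.

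For $1\le K\le s\log d$, define
$$\Lambda=\min\Big\{M,\frac{s\log d}{K}\Big\},\qquad a_\Lambda^2=a_0^2+\frac{2\tau^2}{1+\tau^2}\log\Lambda ,$$
where $a_0\ge1$ is a sufficiently large constant.

**Theorem 1 (One-round upper bound).** *Under Assumptions 1–4, Algorithm 1 with $a=a_\Lambda$ has budget $C_0Kd$ for a constant $C_0$. With probability at least $1-C/d$,*
$$\|\hat\beta-\beta^*\|_2^2\lesssim\frac{s\log d}{N}\times\begin{cases}1,&\tau<1,\\ \Lambda^{\alpha}\log^{4k+4}(2\Lambda),&\tau\ge1.\end{cases}$$

The next result shows that no protocol can improve the exponent.

**Theorem 2 (One-round lower bound).** *Let Assumption 4 hold with $s\ge3$, $d\ge n^4$ and $M\ge n^2s\log d$. For every one-round protocol with budget $Kd$, there is a law in $\mathcal P(\tau)$ under which, with probability at least $1/2$,*
$$\|\hat\beta-\beta^*\|_2^2\ge c\,\frac{s\log d}{N}\max\Big\{1,\frac{\Lambda^\alpha}{\log(2\Lambda)}\Big\}.$$

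Theorem 2 allows the center to broadcast its whole sample. It therefore covers one outer iteration of the distributed IHT of Yang et al. (2024), from any initial value computed at the center. The laws that produce the factor $\Lambda^\alpha$ have $\sigma=1$ and $\|\beta^*\|_2\to\tau$. Their censoring rate tends to $1/2$ for every $\tau$, so the threshold is not caused by a larger censored fraction.

Let $\mathcal R(B)$ be the infimum of the squared errors that a one-round protocol with budget $B$ can guarantee, with probability $3/4$, throughout $\mathcal P(\tau)$. We apply Theorem 1 with $K=B/(C_0d)$ or $K=s\log d$, and Theorem 2 with $K=B/d$.

**Corollary 1 (The threshold).** *Under the conditions of Theorem 2, let $C_0d\le B\le sd\log d$ and $\Lambda_B=sd\log d/B$. If $\tau<1$, then $\mathcal R(B)\asymp s\log d/N$. If $\tau\ge1$, then*
$$\frac{\Lambda_B^\alpha}{\log(2\Lambda_B)}\lesssim\frac{\mathcal R(B)}{s\log d/N}\lesssim\Lambda_B^\alpha\log^{4k+4}(2\Lambda_B).$$
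*For $\tau>1$, a budget of order $sd\log d$ is necessary and sufficient for the centralized rate.*

The last statement has no logarithmic gap. The loss disappears after one more exchange.

**Theorem 3 (Two rounds).** *Let Assumptions 1–4 hold with $M\ge(s\log d)^2$. For every $\tau$, there is a two-round protocol with budget $Cd$ such that $\|\hat\beta-\beta^*\|_2^2\lesssim s\log d/N$ with probability at least $1-C/d$.*

In the regime of Theorem 2, the centralized rate with $O(d)$ bits thus takes exactly one round when $\tau<1$ and exactly two when $\tau>1$.

## 4 Conclusion

A detection limit can make interaction necessary in a problem that otherwise needs none. For the sparse Tobit model with known covariance, this happens when the signal-to-noise ratio exceeds one, and the cost of forgoing interaction has exponent $(\tau^2-1)/(\tau^2+1)$.

Several questions remain. We have not found the exact power of $\log\Lambda$, so we do not know whether $O(d)$ bits give the centralized rate at $\tau=1$. The conditions on $M$ and $d$ in Theorem 2 come from the proof and are unlikely to be the weakest possible. Algorithm 1 takes $\tau$ as an input, and its constants have not been tuned for practice. Machines too small to compute a pilot would need a different method.

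## Appendix: Proofs

We use the following notation and standard facts.

- $\rho=\sqrt{s\log d/n}$, so $\rho\le n^{-\kappa/2}$. A pilot is *good* if $\|\bar\beta-\beta^*\|_2+|\bar\sigma-\sigma|\le C\rho$.
- $\|z\|_{(2s)}$ is the largest Euclidean norm of $2s$ coordinates of $z$. For a matrix, $\|H\|_{(2s)}=\sup u^\top Hu'$ over $2s$-sparse unit vectors $u,u'$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.
- (Bernstein's inequality.) Suppose $X_1,\dots,X_{n_*}$ are independent and $E|X_i|^q\le q!\,v_0b_0^{q-2}$ for all integers $q\ge2$. With probability at least $1-2e^{-L}$, their average is within $C(\sqrt{v_0L/n_*}+b_0L/n_*)$ of its mean.
- There is a prefix-free code for $z\in\mathbb Z^d$ of length at most $C\sum_j\log(2+z_j^2)\le Cd\log(2+\|z\|_2^2/d)$.

For $a_0\le a\le a_\Lambda$ we have
$$e^{(1+\tau^{-2})a^2/2}\lesssim\Lambda,\qquad a^2\lesssim\log n,\qquad V_a\ge e^{(1-\tau^{-2})a^2/2}. \tag{2}$$
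In particular $n_2\lesssim K\Lambda\le s\log d$, so $n_2\le n_1$. Also $\bar f:=a^{4k+1}e^{a^2/2}\le n$.

### Proof of Theorem 1

By Lemma 1 and $M\le d^{1/\kappa}$, all pilots are good with probability at least $1-1/d$. Condition on good pilots. Put $\Delta_m=\beta^*-\bar\beta_m$ and $\rho_1=\max_m\|\Delta_m\|_2$. We show that for any $a\in[a_0,a_\Lambda]$, with probability at least $1-C/d$,
$$\|\hat\beta-\beta^*\|_2^2\lesssim\frac{s\log d}{N}V_a+a^4p^2\rho_1^2\,\frac{\Lambda}{M}. \tag{3}$$
The argument uses only that the pilots are good and independent of the block used in steps 2 and 3. Write $\hat b+\hat H\beta^*-\beta^*=\xi_1+\xi_2$, where
$$\xi_1=\frac1M\sum_m\{\tilde U_m-(I-H_m)\Delta_m\},\qquad \xi_2=\frac1M\sum_m(\hat H_m-H_m)\Delta_m .$$

**The pseudo-response term.** Apply Lemma 2(ii) to the bias, Lemma 2(iii) and Bernstein's inequality to the sampling error, and Hoeffding's inequality to the rounding error. With probability at least $1-C/d$,
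$$\|\xi_1\|_\infty\lesssim\sqrt{\frac{V_a\log d}{N}}+\frac{a^2\bar f\log d}{N}.$$
By (2), $a^4\bar f^2\log d/V_a\lesssim a^{8k+6}\Lambda\log d\le N$. The first term therefore dominates, and $\|\xi_1\|_{(2s)}^2\lesssim V_as\log d/N$.

**The trimmed term.** Lemma 2(i) gives $\|H_m\|_{op}\le Ca^2p$. If $MK<s\log d$, then $\hat H=0$, $\Lambda=M$ and $\|\xi_2\|_2\le Ca^2p\rho_1$.

Now let $MK\ge s\log d$, so that $E\hat H_m=H_m$. For vectors $u_m,u_m'$ of norm at most one, $X=(u_m^\top\tilde x_i)(\check x_i^\top u_m')$ is sub-exponential with bounded norm. Lemma 2(i) gives $E|X1_{t_m>a}|^q\le q!\,(Ca^2)^qp$. Since $n_2\ge K/p$, with probability at least $1-2e^{-L}$,
$$\Big|\frac1M\sum_mu_m^\top(\hat H_m-H_m)u_m'\Big|\le Ca^2p\Big(\sqrt{\frac L{MK}}+\frac L{MK}\Big). \tag{4}$$
Take all $u_m$ equal to one coordinate vector, $u_m'=\Delta_m/\rho_1$ and $L=2\log d$, and take a union bound over coordinates. In both cases we obtain
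$$\|\xi_2\|_{(2s)}^2\lesssim a^4p^2\rho_1^2\Lambda/M .$$

Next apply (4) with $L=Cs\log d$ over $1/4$-nets of the $2s$-sparse unit vectors. There are at most $(9d)^{4s}$ pairs, so $\|\hat H\|_{(2s)}\le Ca^2p$ with probability at least $1-1/d$. This constant does not depend on $a_0$. We fix $a_0$ so that $Ca^2p\le1/4$ for all $a\ge a_0$.

**The iteration.** Let $S$ be the union of the supports of $P_s(z)$ and $\beta^*$. Since $P_s(z)$ is a best $s$-sparse approximation of $z_S$, we have $\|P_s(z)-\beta^*\|_2\le2\|z-\beta^*\|_{(2s)}$. Therefore
$$\|\beta^{l+1}-\beta^*\|_2\le\tfrac12\|\beta^l-\beta^*\|_2+2\|\xi_1+\xi_2\|_{(2s)} .$$
This gives $\|\hat\beta-\beta^*\|_2\le4\|\xi_1+\xi_2\|_{(2s)}+A/N$, which proves (3).

For $a=a_\Lambda$ we have $\Lambda p^2\asymp e^{(1-\tau^{-2})a^2/2}\asymp\Lambda^\alpha$ and $a^2\asymp\log(2\Lambda)$. Since $\rho_1\lesssim\rho$, the right side of (3) is $O\{(V_a+a^4\Lambda^\alpha)s\log d/N\}$. If $\tau<1$, both $V_a$ and $a^4\Lambda^\alpha$ are bounded. If $\tau\ge1$, both are $O(a^{8k+8}\Lambda^\alpha)$.

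**The budget.** The pilot takes $O(s\log d)=O(d)$ bits. Given a good pilot, Lemma 2 yields
$$E\|U_m\|_2^2\lesssim\rho^2+d/N+dV_a/n\lesssim dV_a/n .$$
By Jensen's inequality, $\tilde U_m$ takes $O(d)$ bits in expectation.

Assumption 2 and a net argument give $P\{\|x\|_2>C(\sqrt d+u)\}\le e^{-u^2}$ for $u\ge0$. With Lemma 2(i), this shows that the forwarded pairs have expected length at most
$$Cn_2E[(d+\|x\|_2^2)1_{t_m>a}]\lesssim n_2(dp+e^{-d})\lesssim Kd .$$
For any pilot we have $|\psi_m|\le Cn$, so the conditional expected length of the message is $O(nd)$. Bad pilots have probability at most $1/d$ and therefore contribute $O(d)$. ∎

### Proof of Theorem 2

**Step 1: the hard laws.** Here $\Lambda=s\log d/K$. Put
$$s_1=\Big\lfloor\frac{s-1}2\Big\rfloor,\qquad D=\Big\lfloor\frac{d-1}{2s_1}\Big\rfloor,\qquad d_1=s_1D\asymp d .$$
Split the coordinates of $\mathbb R^{d_1}$ into $s_1$ groups of size $D$. Draw $v$ by choosing one coordinate uniformly and independently in each group and setting it to $s_1^{-1/2}$. Draw $w$ independently in the same way, but with independent random signs. Both are unit vectors, and $Eww^\top=I/d_1$.

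For a small constant $c_1\in(0,1)$, define
$$\eta^2=\frac{s_1\log d}{8n},\qquad b^2=\tau^2-3\eta^2,\qquad a^2=1+\frac{2\tau^2}{1+\tau^2}\log\Lambda,$$
$$p=\Phi(-a/b),\qquad h^2=\frac{c_1\Lambda p^2}{M}.$$
These values of $a$ and $p$ apply only in this proof. Since $a^4\eta^2\to0$, Mills' ratio gives $p\asymp a^{-1}e^{-a^2/(2\tau^2)}$. Hence
$$\Lambda\,p\,a\,e^{-a^2/2}\asymp1,\qquad \Lambda p^2\asymp\frac{\Lambda^\alpha}{\log(2\Lambda)},\qquad \frac hp\le\frac1n. \tag{5}$$

Write $x=(x_0,x^{(1)},x^{(2)})$ with $x_0\sim N(0,1)$ and $x^{(1)},x^{(2)}\in\mathbb R^{d_1}$. Any remaining coordinates are independent standard normals, which we treat as private randomness. Let
$$g=g(x_0)=1-p^{-1}1\{bx_0\le-a\},$$
so that $Eg=0$ and $|g|\le1/p$. Given $x_0$, let $x^{(1)}$ and $x^{(2)}$ be jointly Gaussian, each $N(0,I)$, and set
$$E[x^{(1)}x^{(2)\top}\mid x_0]=-hg\,vw^\top,\qquad y^*=bx_0+\eta\,v^\top x^{(1)}+\eta h\,w^\top x^{(2)}+\epsilon,$$
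with $\epsilon\sim N(0,1)$. Call this law $P_{v,w}$, and write $P_v$ for its version with $h=0$. When $bx_0>-a$, the design correlation exactly cancels the conditional covariance between $x^{(2)}$ and $y^*$.

These laws belong to $\mathcal P(\tau)$. First, $Eg=0$ gives $Exx^\top=I$. Second, $Ee^{u^\top x}\le e^{3\|u\|_2^2/4}$ for all $u$, which gives Assumption 2 for $A\ge2$. Third, $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le\tau$. Finally, given $x_0$, the variable $x^\top\beta^*-bx_0$ is centered Gaussian with variance at most $3\eta^2$. Thus $Ee^{tx^\top\beta^*}\le e^{t^2\tau^2/2}$, which gives Assumption 3.

**Step 2: the likelihood ratio.** Put $u=v^\top x^{(1)}$, $\tilde u=w^\top x^{(2)}$ and $e=y^*-bx_0-\eta u$. Given $x_0$, the vector $(u,\tilde u,e)$ is $N(0,I_3)$ under $P_v$. Under $P_{v,w}$ it is $N(0,I_3+\Omega)$, where the symmetric matrix $\Omega$ has nonzero entries
$$\Omega_{12}=-hg,\quad\Omega_{23}=\eta h,\quad\Omega_{13}=-\eta h^2g,\quad\Omega_{33}=\eta^2h^2 .$$
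The other components of $x^{(1)},x^{(2)}$ are independent standard normals under both laws.

By Taylor's formula, the density ratio of $N(0,I_3+\Omega)$ to $N(0,I_3)$ at $z$ is $1+\frac12(z^\top\Omega z-\operatorname{tr}\Omega)$, up to a term of $L^2$ norm $O(\|\Omega\|_{op}^2)$. So the likelihood ratio of one latent observation $(x,y^*)$ is
$$\ell=1+h\tilde u\,q+R,\qquad q=\eta e-gu .$$
Under $P_v$ we have $ER=0$, $ER^2\lesssim(h/p)^4$ and $E(\ell-1)^2\lesssim(h/p)^2$.

Expand the product over one machine into the orthogonal terms $\prod_{i\in S}(\ell_i-1)$. Since $n(h/p)^2\le1/n$, this gives
$$L=\prod_{i=1}^n\ell_i=1+h\,w^\top X_2^\top\mathbf q+R_n,\qquad ER_n^2\lesssim n^2(h/p)^4 . \tag{6}$$
Here $X_2$ has rows $x_i^{(2)\top}$ and $\mathbf q=(q_1,\dots,q_n)^\top$.

The same expansion shows that $P_{v,w}^n$ and $P_v^n$ are within $O(n^{-1/2})$ in total variation. We may therefore draw the center's sample from $P_v$, which changes every probability by $o(1)$. Let $Z$ consist of that sample, the center's randomness and the public randomness. Then $w$ is independent of $(v,Z)$, and the replies $W_2,\dots,W_M$ are independent given $(v,w,Z)$.

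Let $E_0$ denote expectation when $v,w$ follow their priors and all data follow $P_v$. Compare each reply with its law under $P_v$, and bound relative entropy by the $\chi^2$ divergence. By (6),
$$\begin{aligned}I(w;W_2,\dots,W_M,Z,v)&\le\sum_{m\ge2}E_0\big(E_0[L-1\mid W_m,Z,v,w]\big)^2\\&\le\sum_{m\ge2}\Big\{\frac{2h^2}{d_1}E_0\big\|E_0[X_2^\top\mathbf q\mid W_m,Z,v]\big\|_2^2+Cn^2(h/p)^4\Big\},\end{aligned}\tag{7}$$
where $L$, $X_2$ and $\mathbf q$ refer to machine $m$.

**Step 3: the information in one reply.** Fix $m$ and write $W=W_m$. We claim that
$$E_0\big\|E_0[X_2^\top\mathbf q\mid W,Z,v]\big\|_2^2\lesssim Kd/p^2. \tag{8}$$
Decompose $q=\eta(1-g)e-gr$ with $r=u-\eta e$. It suffices to bound the two parts separately.

*The first part is limited by censoring.* Let $\mu=bx_0+\eta u$ and $\mathcal I(\mu)=E_0[\{E_0(e\mid\mu,y)\}^2\mid\mu]\le1$. Condition on all the observed data of the machine and apply Jensen's inequality. Since $X_2$ is independent of the remaining variables under $E_0$, this part contributes at most
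$$d_1n\eta^2E_0[(1-g)^2\mathcal I(\mu)] .$$
For $t\ge0$,
$$\mathcal I(-t)=t\phi(t)+\Phi(-t)+\phi(t)^2/\Phi(t)\lesssim(1+t)e^{-t^2/2}.$$
If $g\ne1$ and $|\eta u|\le1/a$, then $\mu\le-a+1/a$. Also $P(|\eta u|>1/a)\le e^{-a^2/2}$, and $u$ is independent of $x_0$. Hence $E_0[(1-g)^2\mathcal I(\mu)]\lesssim ae^{-a^2/2}/p$. By $n\eta^2\le K\Lambda$ and (5), the contribution is $O(Kd/p^2)$.

*The second part is limited by the budget.* Let $\mathcal F$ be generated by $Z$ and by the values of $(x_0,x^{(1)},y^*)$ on machines $1$ and $m$. Under $E_0$, the matrix $X_2$ is standard Gaussian and independent of $(\mathcal F,v)$. The reply is a randomized function of $(\mathcal F,X_2)$. So $(X_2,W)$ is independent of $v$ given $\mathcal F$. The vector $\mathbf r=(r_1,\dots,r_n)^\top$ is determined by $(\mathcal F,v)$. Put
$$Y=E_0[X_2\mid W,\mathcal F],\qquad G=\operatorname{diag}(g_1,\dots,g_n),\qquad\Gamma=E_0[\mathbf r\mathbf r^\top\mid\mathcal F].$$
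By Jensen's inequality, this part contributes at most
$$E_0\|Y^\top G\mathbf r\|_2^2=E_0\operatorname{tr}(\Gamma GYY^\top G).$$

A law with mean $z$ has relative entropy at least $\|z\|_2^2/2$ with respect to $N(0,I)$. The entropy of $W$ given $\mathcal F$ is at most its expected length, and $P_v\in\mathcal P(\tau)$. Therefore
$$E_0\|Y\|_F^2\le2I(X_2;W\mid\mathcal F)\le2Kd .$$
Jensen's inequality also gives $E_0[YY^\top\mid\mathcal F]\preceq d_1I$. With $\varsigma=1+\eta^2$, it follows that
$$E_0\operatorname{tr}(\Gamma GYY^\top G)\le p^{-2}\big(2\varsigma Kd+d_1E_0\|\Gamma-\varsigma I\|_*\big).$$
The posterior of $v$ given $\mathcal F$ depends only on the $2n$ pairs $(x^{(1)},y^*-bx_0)$. Thus $\Gamma-\varsigma I$ is a principal submatrix of the matrix in Lemma 3, and $E_0\|\Gamma-\varsigma I\|_*\le C$. This proves (8).

**Step 4: Fano's inequality.** Combine (7) and (8), and use $\Lambda\le s\log d$ and $M\ge n^2s\log d$:
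$$I(w;W_2,\dots,W_M,Z,v)\le Cc_1K\Lambda+Cc_1^2n^2\Lambda^2/M\le Cc_1s\log d ,$$
where $C$ does not depend on $c_1$.

The vector $w$ is uniform on $(2D)^{s_1}$ points. At most $2^{s_1}(2D)^{s_1/2}$ of them agree with a given point in at least half of the groups. We use the distance-based Fano inequality (Duchi and Wainwright, 2013, Corollary 1). If the mutual information is $I_*$, it shows that any estimate of $w$ is wrong in more than half of the groups with probability at least
$$1-\frac{I_*+\log2}{(s_1/2)\log(D/2)} .$$
This exceeds $3/4$ when $c_1$ is small.

Two points that differ in more than half of the groups are at distance at least one. Decode $w$ as the point nearest to the $x^{(2)}$ coefficients of $\hat\beta/(\eta h)$. After restoring the center's true law, we find $(v,w)$ such that, with probability at least $1/2$,
$$\|\hat\beta-\beta^*\|_2^2\ge\frac{\eta^2h^2}{4}\asymp\frac{s\log d}{N}\,\frac{\Lambda^\alpha}{\log(2\Lambda)} .$$

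The other term in the maximum is the classical bound for pooled data. Take $x\sim N(0,I)$, $\sigma=1$ and $\beta^*=\sqrt{c_1s\log d/N}\,w$, padded with zeros. Even the uncensored sample has mutual information at most $N\|\beta^*\|_2^2/2$ with $w$, so the same Fano step applies. ∎

### Proof of Theorem 3

In the first round, run Algorithm 1 with $K=1$ and $a=a_\Lambda$, where $\Lambda=s\log d$. Since $\alpha<1$, Theorem 1 shows that with probability at least $1-C/d$ its squared error satisfies $\rho_1^2\lesssim(s\log d)^2/N\le\rho^2$.

The center broadcasts this estimate. Each machine uses it as $\bar\beta_m$ and keeps its own $\bar\sigma_m$. Steps 2–6 are then run on the third block with $K=1$ and $a=a_0$, without resending the pilot. By (3), the squared error is at most a constant times
$$\frac{s\log d}{N}\Big(1+\frac{(s\log d)^2}{M}\Big)\le\frac{2s\log d}{N}.$$
The budget calculation in the proof of Theorem 1 applies to both rounds. ∎

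### Technical Lemmas

The first lemma is a version of the Tobit lasso bound of Jacobson and Zou (2024) for our design class.

**Lemma 1.** *Under Assumptions 1, 2 and 4, the pilot is good with probability at least $1-d^{-1-1/\kappa}$.*

**Proof.** Let $z=1_{y>0}(x^\top,-y)^\top$. Since $-\log\gamma$ and $-\log\Phi$ are convex, $\nabla^2\widehat{\mathcal L}\succeq\hat\Sigma:=n_1^{-1}\sum_iz_iz_i^\top$ everywhere.

Let $(u,u_0)$ be a unit vector and $R$ a large constant. If $|x^\top\beta^*|\le R$, the conditional density of $y^*$ is bounded below on $(0,1)$. For such $x$,
$$E[(u^\top x-u_0y)^21_{y>0}\mid x]\ge c\{(u^\top x)^2+u_0^2\}.$$
The quantity in braces has mean one. By Cauchy–Schwarz, the event $|x^\top\beta^*|>R$ contributes at most $1/2$ to that mean. Hence $Ezz^\top\succeq cI$. The vector $z$ is also sub-Gaussian with bounded norm.

Let $S$ be the support of $\theta^*=(\beta^*/\sigma,1/\sigma)$. For such vectors and $n_1\ge Cs\log d$, the restricted eigenvalue theorem of Rudelson and Zhou (2013) gives the following with probability at least $1-2e^{-cn}$:
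$$\Delta^\top\hat\Sigma\Delta\ge c\|\Delta\|_2^2\quad\text{whenever}\quad\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1 .$$

The score at $\theta^*$ has mean zero. Its coordinates are sub-exponential because $\phi(t)/\Phi(t)\le1+|t|$. Thus $\|\nabla\widehat{\mathcal L}(\theta^*)\|_\infty\le\lambda/2$ with the required probability. For $\Delta=\hat\theta-\theta^*$, optimality then gives
$$\Delta^\top\hat\Sigma\Delta\le\lambda(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1),$$
so $\|\Delta\|_2\lesssim\sqrt s\,\lambda\lesssim\rho$. The change of parameters, thresholding and clipping preserve this order. Rounding adds at most $\sqrt s/n\le\rho$. ∎

**Lemma 2.** *Let Assumptions 1–4 hold and let $a_0\le a\le a_\Lambda$. For every pilot, $|\psi|\le C\bar f$. For a fixed good pilot, the following hold with $t=t(x)$.*

*(i) For $0\le r\le a$, $P(t>r)\le2Ae^{-r^2/(2\tau^2)}$. If $\|X\|_{L^q}\le Cq$ for all $q\ge1$, then*
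$$E[|X|^q1_{t>r}]\le\{C'q(1+r^2)\}^qe^{-r^2/(2\tau^2)},$$
*where $C'$ does not depend on $a_0$.*

*(ii) $\|E[x\psi]-(I-H)(\beta^*-\bar\beta)\|_\infty\lesssim N^{-1/2}$.*

*(iii) $E|x_j\psi|^q\le q!\,CV_a(Ca^2\bar f)^{q-2}$ for all $j$ and all integers $q\ge2$.*

**Proof.** Let $P_0,\dots,P_{2k}$ be the orthonormal Legendre polynomials of $J_t$. Each $P_j$ is $\sqrt{1+t}$ times a fixed polynomial of degree $j$ in $(1+t)(z-t)$. Hence $|P_j|\lesssim\sqrt{1+t}$ on $J_t$, and $|\int zP_j\phi|\lesssim(1+t)^{2j+1/2}$. Since $Q_t=\sum_j(\int zP_j\phi)P_j$ and $z^2\le t^2+3$ on $J_t$,
$$\|f_t\|_\infty\lesssim(1+t)^{4k+1}e^{t^2/2}. \tag{9}$$
This proves the bound on $\psi$.

Put $Z=(y^*-x^\top\bar\beta)/\bar\sigma$. The event $Z\in J_t$ implies $y^*>0$, so $\psi=\bar\sigma f_t(Z)1_{t\le a}$. Given $x$, we have $Z\sim N(\zeta,1+\nu)$, where
$$\zeta=x^\top(\beta^*-\bar\beta)/\bar\sigma,\qquad\nu=\sigma^2/\bar\sigma^2-1=O(\rho).$$
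By Assumption 2, the event $\mathcal E=\{|\zeta|\le n^{-\kappa/4}\}$ fails with probability at most $2\exp(-cn^{\kappa/2})$.

(i) On $\mathcal E\cap\{t>r\}$ we have $-x^\top\beta^*/\sigma\ge r-2n^{-\kappa/4}$. Assumption 3 and $a^2\lesssim\log n$ give the tail bound for large $n$. The moment bound follows from Hölder's inequality with exponent $2+r^2$ on $|X|^q$.

(ii) The density of $N(\zeta,1+\nu)$ satisfies $\partial_\zeta=-\partial_z$ and $\partial_\nu=\frac12\partial_z^2$. Its derivatives of any fixed order are uniformly bounded for $|\nu|\le1/2$. Uniformly in $z$, it therefore equals
$$\sum_{i+j\le k}\frac{(-\zeta)^i(\nu/2)^j}{i!\,j!}\phi^{(i+2j)}(z)+O\{(|\zeta|+|\nu|)^{k+1}\}.$$
The sum has the form $P(z)\phi(z)$, with $\deg P\le2k$ and $\int zP\phi=\zeta$. By (1) and (9), on $t\le a$,
$$|E[f_t(Z)\mid x]-\zeta|\lesssim n(|\zeta|+|\nu|)^{k+1}.$$
Multiply by $\bar\sigma x_j1_{t\le a}$, take expectations and use $Exx^\top=I$. The resulting error is $O(n\rho^{k+1})$. This is $O(N^{-1/2})$ because $\kappa(k+1)\ge3+1/\kappa$.

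(iii) On $\mathcal E\cap\{t\le a\}$, the conditional density of $Z$ on $J_t$ is $O(e^{-t^2/2})$. With $F(t)=(1+t)^{8k+2}e^{t^2/2}$, (9) gives
$$E[\psi^2\mid x]\lesssim F(t)1_{t\le a}+n^21_{\mathcal E^c}.$$
By part (i),
$$E[|x_j|^qF(t)1_{t\le a}]\le E|x_j|^q+\int_0^aF'(r)E[|x_j|^q1_{t>r}]\,dr\le(Cq)^qa^{2(q-2)}V_a .$$
Cauchy–Schwarz gives $n^2E[|x_j|^q1_{\mathcal E^c}]\le(Cq)^q$. The claim follows from $|\psi|^{q}\le(C\bar f)^{q-2}\psi^2$ and $q^q\le e^qq!$. ∎

**Lemma 3.** *Let $v$ and $\eta$ be as in the proof of Theorem 2, and put $\varsigma=1+\eta^2$. For $i\le2n$, let $x_i\sim N(0,I_{d_1})$ and $e_i\sim N(0,1)$ be independent of each other and of $v$. Define $\tilde y_i=\eta v^\top x_i+e_i$ and $r_i=v^\top x_i-\eta e_i$. Then*
$$E\big\|E[\mathbf r\mathbf r^\top\mid(x_i,\tilde y_i)_{i\le2n}]-\varsigma I\big\|_*\le C .$$

**Proof.** Let $\mathbb Q$ be the law under which the $\tilde y_i$ are independent $N(0,\varsigma)$ variables, independent of the $x_i$. Given $v$, the likelihood ratio with respect to $\mathbb Q$ is $L_v=\prod_i\ell(v^\top x_i,\tilde y_i)$, where
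$$\ell(u,y)=\sqrt\varsigma\,\exp\{-(y-\eta u)^2/2+y^2/(2\varsigma)\}.$$
Note that $r_i=\varsigma v^\top x_i-\eta\tilde y_i$, and write $S_v=\mathbf r\mathbf r^\top-\varsigma I$ as a function of $v$ and the data. Let $v'$ be an independent copy of $v$. Bayes' formula and Cauchy–Schwarz give
$$\big(E\|E[S_v\mid\text{data}]\|_F\big)^2=\big(E_{\mathbb Q}\|E_v[L_vS_v]\|_F\big)^2\le E_{v,v'}E_{\mathbb Q}[L_vL_{v'}\langle S_v,S_{v'}\rangle]. \tag{10}$$

Fix $v,v'$, and put $\omega=v^\top v'\in[0,1]$, $u=v^\top x$ and $u'=v'^\top x$. Mehler's formula, followed by convexity in $\omega$, gives
$$E_{\mathbb Q}[\ell(u,\tilde y)\ell(u',\tilde y)]=\frac1{1-\eta^2\omega/\varsigma}\le1+\eta^2\omega .$$

The product $\ell(u,\tilde y)\ell(u',\tilde y)$ has the form $\varsigma\exp(-\frac12z^\top\Theta z)$, where $z=(u,u',\tilde y)$ and $\|\Theta\|_{op}=O(\eta)$. Tilt $\mathbb Q$ by this product and normalize. Then $z$ is centered Gaussian with covariance $\Sigma_\omega(I+\Theta\Sigma_\omega)^{-1}$, where $\Sigma_\omega$ is its covariance under $\mathbb Q$. This matrix is Lipschitz in $\omega$, uniformly for small $\eta$.

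At $\omega=0$, the tilted variables $u,u'$ are independent given $\tilde y$, and each has its conditional law from the model. The corresponding $r,r'$ are then independent $N(0,\varsigma)$ variables. For general $\omega$, they therefore have common variance $\varsigma+\delta_1$ and covariance $\delta_2$, with $|\delta_1|+|\delta_2|\lesssim\omega$. Different observations remain independent under the tilt, so the tilted mean of $\langle S_v,S_{v'}\rangle$ is
$$2n(2n-1)\delta_2^2+2n(\delta_1^2+2\delta_2^2)\lesssim n^2\omega^2 .$$

Finally, $\omega=J/s_1$ with $J\sim\mathrm{Binomial}(s_1,1/D)$, and $(1+\eta^2\omega)^{2n}\le d^{J/4}$. Since $s_1d^{1/4}/D\le1$, the right side of (10) is at most
$$\frac{Cn^2}{s_1^2}\sum_{j\ge1}\frac{j^2}{j!}\Big(\frac{s_1d^{1/4}}{D}\Big)^j\lesssim n^2d^{-3/4}.$$
The nuclear norm is at most $\sqrt{2n}$ times the Frobenius norm, and $n^{3/2}d^{-3/8}\le1$ because $d\ge n^4$. ∎
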